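# Event-triggered versus time-triggered broadcasts for Nash equilibrium seeking in monotone games with nonsmooth private costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many broadcasts event triggering can save when $N$ double-integrator agents seek a Nash equilibrium over a shared channel. Each cost is the sum of a $\mu$-strongly convex, possibly nonsmooth private term and a coupling term. The pseudo-gradient of the coupling terms is monotone and $L$-Lipschitz from the block $\ell_p$ norm to the block $\ell_q$ norm, with $q\le p$. No potential is assumed. Let
$$\gamma=\min\{1/q-1/p,\ \max\{1/2-1/p,\ 1/q-1/2\}\},$$
and suppose that $L\ge4N^\gamma\mu$ and that the accuracy $\varepsilon$ is small. First, a deterministic dynamic event-triggered rule is designed that needs $O(N^{1-\gamma}(L/\mu)\ln(1/\varepsilon))$ broadcasts and has a uniform positive inter-event time. Then, lower bounds are proved in high dimension for all rules that commute with sign changes of the coordinates. No trigger improves the order of the designed rule, and every timetable fixed in advance needs $\Omega(N(L/\mu)\ln(1/\varepsilon))$ broadcasts. In this model, the worst-case saving of event triggering is $\Theta(N^\gamma)$ for $q<p$, which can reach $\sqrt N$. Under the usual Euclidean Lipschitz condition, it is only a constant factor.

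## I. Introduction

Nash equilibrium (NE) seeking is a standard way to coordinate agents with individual objectives. Continuous-time strategy-updating rules are available for single integrators [2], [3] and for agents with higher-order dynamics [4]. These rules exchange information continuously, which a digital channel cannot do.

Cai, Xiao, Wei and Fang [1] considered double-integrator agents with continuous, possibly nonsmooth costs. They proposed a periodic scheme and a dynamic event-triggered scheme based on [5]. In their simulation, the event-triggered scheme converged faster and communicated less. Such a saving is the reason for using event triggers, but a convergence theorem does not establish it. Later work proves linear convergence under event triggering and measures the saving numerically [6], or reduces the size of each message [7], [8].

The lack of guarantees that compare event-triggered and periodic coordination is identified as an open issue in [9]. The outcome of such a comparison is not obvious. Event triggering wins for one noisy integrator [10], but level triggering can lose in a large consensus network [11]. For minimization, lazy gradient methods save messages when the smoothness constants are heterogeneous [12]. Their analysis uses a decreasing objective, which a game need not have. For monotone problems, factors up to $\sqrt N$ have been gained by random sampling with variance reduction [13], [14], and bounds in terms of fixed blockwise Lipschitz constants are given in [15], [16]. To our knowledge, the best event-triggered rule and the best time-triggered rule have not been compared for monotone games.

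This paper makes that comparison for the games in the abstract, counting broadcasts on a shared channel. The contributions are as follows.

1) A deterministic rule with a dynamic threshold is designed (Theorem 1). Its long-run broadcast frequency, averaged over the agents, is $O(LN^{-\gamma})$. For $q<p$, this can be much smaller than the Euclidean Lipschitz constant of the coupling. The agents need not know who interacts strongly with whom, and this may change along the trajectory. The rule has a uniform positive inter-event time. It converges exponentially if $\mu>0$, and it converges for $\mu=0$ whenever a NE exists.

2) The order of its broadcast count is shown to be optimal among sign-symmetric rules, even if a scheduler that knows the whole game chooses the senders (Theorem 3). This holds for $L\ge4N^\gamma\mu$, small $\varepsilon$ and unrestricted strategy dimension.

3) Under the same conditions, every time-triggered rule is shown to need $\Omega(N^\gamma)$ times more broadcasts in the worst case (Theorem 2 and Corollary 1). This covers multirate, aperiodic and random timetables. For $L\ge16\mu$ and sufficiently small $\varepsilon$, the separation persists when the timetable is designed with full knowledge of the coupling (Proposition 1).

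Section II formulates the problem and proves two lemmas on monotone maps. Section III presents the rule. Section IV compares the two kinds of communication. Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For $w=\mathrm{col}(w_1,\dots,w_N)$ with $w_i\in\mathbb R^n$, $\|w\|_p$ is the $\ell_p$ norm of $(\|w_1\|,\dots,\|w_N\|)$. For a convex function $g$, $\partial g$ is its subdifferential, $g^*$ is its conjugate, and $\mathrm{prox}_g(y)=\arg\min_x\{g(x)+\frac12\|x-y\|^2\}$. The letter $c$ denotes a positive absolute constant that may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ agents with dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$
where $x_i\in\mathbb R^n$ is the strategy and $u_i$ is the control input. Agent $i$ knows only its own cost
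$$J_i(x)=g_i(x_i)+f_i(x).$$

**Assumption 1.** For some $\mu\ge0$, each $g_i-\frac\mu2\|\cdot\|^2$ is a convex function from $\mathbb R^n$ to $\mathbb R$. Each $f_i$ is differentiable in $x_i$. The map $G=\mathrm{col}(G_1,\dots,G_N)$, with $G_i=\nabla_{x_i}f_i$, is monotone.

**Assumption 2.** For some $L>0$ and $1\le q\le p\le\infty$,
$$\|G(x)-G(x')\|_q\le L\|x-x'\|_p\quad\text{for all }x,x'. \tag{2}$$

Let $g(x)=\sum_ig_i(x_i)$ and $F=\partial g+G$. Each $J_i$ is convex in $x_i$, so the NEs are the zeros of $F$. The map $F$ is maximal monotone. If $\mu>0$, it is $\mu$-strongly monotone and has a unique zero [19]. Define
$$\gamma=\min\Big\{\frac1q-\frac1p,\ \max\Big\{\frac12-\frac1p,\ \frac1q-\frac12\Big\}\Big\}\in\Big[0,\frac12\Big]. \tag{3}$$
We have $\gamma>0$ exactly when $q<p$. For $(p,q)=(\infty,2)$, $(2,1)$ and $(\infty,1)$, we have $\gamma=1/2$.

*Remark 1.* The case $p=q=2$ contains all games with a $\mu$-strongly monotone and $L$-Lipschitz pseudo-gradient: move $\frac\mu2\|x_i\|^2$ into $g_i$. No Lipschitz condition is placed on $\partial g$, so kinks such as the absolute-value terms in the Cournot costs of [1] are allowed. For $q<p$, condition (2) limits the total interaction at each profile without saying where it is located.

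A *broadcast* instantly delivers one vector of $\mathbb R^n$, with the identity of its sender, to all agents. On a connected graph it can be realized by relaying along a spanning tree. Relays are not counted.

Some restriction on rules is needed for a lower bound, because one real number can encode a whole cost function. We use a symmetry condition.

**Definition 1.** Let the agents start at rest at the origin. A rule is *admissible* if the following conditions hold.

(i) The position $x_i(t)$, and any vector broadcast by agent $i$ at time $t$, are functions of $i$, $t$, $(g_i,f_i)$ and the list of earlier broadcasts (times, senders and vectors).

(ii) Let $D$ be an $n\times n$ diagonal matrix with entries $\pm1$. If $g_i$ and $f_i$ are replaced by $g_i(Dx_i)$ and $f_i(Dx_1,\dots,Dx_N)$, and every earlier vector is multiplied by $D$, then the values in (i) are multiplied by $D$.

The rule is *time-triggered* if its sequence of times and senders does not depend on the costs. In an *event-triggered* rule, this sequence may depend on the game in any way.

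Local computation is unlimited in this model. Condition (ii) holds for rules that start from zero and are built from gradients, least-norm subgradients, proximal maps, unique best responses, linear filters and Euclidean norms. Rules and timetables may depend on $N,n,p,q,L,\mu$ and $\varepsilon$.

**Definition 2.** Fix $N,p,q,L$ and $\mu>0$. Let $\mathcal G$ be the set of games, in all dimensions $n$, that satisfy Assumptions 1 and 2 and $\mathrm{dist}(0,F(0))\le\mu$. The *count* of a rule on a game is the number of broadcasts made up to the first time at which $\|x(t)-x^*\|\le\varepsilon$, and it is infinite if there is no such time. Let $B_E(\varepsilon)$ and $B_T(\varepsilon)$ be the smallest worst-case counts over $\mathcal G$ of admissible event-triggered and time-triggered rules, respectively.

The condition on $F(0)$ fixes the scale and implies $\|x^*\|\le1$.

### B. Preliminaries

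The first lemma bounds the sum of the changes in the agents' gradients by quantities that the rule will dissipate. It uses the test-point argument familiar from the local boundedness of monotone maps [20].

**Lemma 1.** Let Assumptions 1 and 2 hold, and set $\theta=LN^{1/2-\gamma}$. Write $\Delta x=x-x'$ and $\Delta G=G(x)-G(x')$. Then $\|\Delta G\|\le\theta\|\Delta x\|$, and for every $\tau>0$,
$$\|\Delta G\|_1\le\frac1\tau\langle\Delta G,\Delta x\rangle+\theta\big(\|\Delta x\|+\sqrt N\tau\big). \tag{4}$$

*Proof:* Comparing norms in (2) gives
$$\|\Delta G\|_1\le LN^{1/2-\gamma_1}\|\Delta x\|,\qquad \|\Delta G\|\le LN^{1/2-\gamma_2}\|\Delta x\|_\infty, \tag{5}$$
where $\gamma_1=\min\{\frac1q-\frac12,\frac1q-\frac1p\}$ and $\gamma_2=\min\{\frac12-\frac1p,\frac1q-\frac1p\}$. Since $\gamma=\max\{\gamma_1,\gamma_2\}$, one of these bounds holds with constant $\theta$. Either one implies $\|\Delta G\|\le\theta\|\Delta x\|$, and the first one implies (4).

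Suppose that the second one holds with constant $\theta$. Choose $w$ with $\|w\|_\infty\le1$ and $\langle w,\Delta G\rangle=\|\Delta G\|_1$, and put $x''=x'+\tau w$. Monotonicity gives
$$0\le\langle G(x)-G(x''),x-x''\rangle=\langle\Delta G,\Delta x\rangle-\tau\|\Delta G\|_1+\langle G(x')-G(x''),\Delta x-\tau w\rangle .$$
The last term is at most $\theta\tau(\|\Delta x\|+\sqrt N\tau)$. Dividing by $\tau$ proves (4). ∎

The second lemma is used only for periodic communication.

**Lemma 2.** Under Assumptions 1 and 2, $G$ is $\Lambda L$-Lipschitz in the Euclidean norm. Here $\Lambda=1$ if $q\le2\le p$, and otherwise
$$\Lambda=6\sum_{k=0}^{\lfloor\log_2N\rfloor}2^{-ks},\qquad s=\frac1q-\frac1p .$$

*Proof:* The first case is immediate. In the other case, the Jacobian $T$ of $G$ exists almost everywhere and satisfies $\langle w,Tw\rangle\ge0$ and $\|Tw\|_q\le L\|w\|_p$. It suffices to bound its spectral norm.

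Sort the blocks of a unit vector $w$ by decreasing norm, and group the ranks $2^k,\dots,2^{k+1}-1$. Let $\alpha_k$ be $2^{k/2}$ times the norm of the block of rank $2^k$. Then $\sum_k\alpha_k^2\le2$ and $w=\sum_k\alpha_kw^k$, where $w^k$ has at most $2^k$ nonzero blocks, each of norm at most $2^{-k/2}$. Decompose a second unit vector as $\bar w=\sum_l\bar\alpha_l\bar w^l$ in the same way.

Hölder's inequality gives
$$|\langle w^k,T\bar w^l\rangle|\le L\,2^{k(1/2-1/q)+l(1/p-1/2)},$$
and likewise with the two vectors exchanged. Hence at least one of $|\langle w^k,T\bar w^l\rangle|$ and $|\langle\bar w^l,Tw^k\rangle|$ is at most $L2^{-(k+l)s/2}$. Since $T+T^\top$ is positive semidefinite,
$$|\langle w^k,T\bar w^l\rangle+\langle\bar w^l,Tw^k\rangle|\le2\sqrt{\langle w^k,Tw^k\rangle\langle\bar w^l,T\bar w^l\rangle}\le2L\,2^{-(k+l)s/2}.$$
Thus $|\langle w^k,T\bar w^l\rangle|\le3L2^{-(k+l)s/2}$. Summing with weights $\alpha_k\bar\alpha_l$ and using the Cauchy–Schwarz inequality gives $|\langle w,T\bar w\rangle|\le\Lambda L$. ∎

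## III. Strategy-Updating Rule with Dynamic Event-Triggered Communication

Fix a gain $\lambda>0$. Let $z_i=x_i+v_i/\lambda$ be the predicted position of agent $i$, as in [4]. The agent keeps an internal state $y_i\in\mathbb R^n$. At each of its event times $t^i_k$, it sets
$$\hat y_i=y_i(t_k^i),\qquad \hat x_i=\mathrm{prox}_{g_i/\lambda}(\hat y_i), \tag{6}$$
and broadcasts $\hat x_i$. Both values are held until its next event. The strategy-updating rule is
$$u_i=-2\lambda v_i-\lambda^2(x_i-\hat x_i),\qquad \dot y_i=\lambda(z_i-\hat y_i)-G_i(\hat x). \tag{7}$$
The events are generated by $t_0^i=0$ and
$$t^i_{k+1}=\inf\{t>t_k^i:\ N\|y_i(t)-\hat y_i\|^2\ge\eta(t)\},\qquad \dot\eta=\lambda\Big(-\frac\eta4+\frac{\|\hat x-z\|^2}{3200}\Big). \tag{8}$$

At time zero, agent $i$ broadcasts $z_i(0)$. It then broadcasts the least-norm element $F_i^0$ of $\partial g_i(z_i(0))+G_i(z(0))$. The initial values are
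$$y_i(0)=z_i(0)+\frac{F_i^0-G_i(z(0))}{\lambda},\qquad \eta(0)=\frac{\|F^0\|^2}{\lambda^2}, \tag{9}$$
so that $\hat x(0)=z(0)$. If $F^0=0$, then $z(0)$ is a NE, and the agents hold $\hat x=z(0)$ without further events.

By (1) and (7), $\dot z=\lambda(\hat x-z)$. Every agent can therefore compute $z$ and $\eta$ from the broadcasts, and (8) requires no additional communication.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\lambda\ge LN^{-\gamma}$. For every initial state, the agents (1) under (6)–(9) have the following properties.

1) The solution exists on $[0,\infty)$. Consecutive event times of each agent are at least $1/(c\lambda N)$ apart.

2) Every time interval of length $T$ contains at most $cN(1+\lambda T)$ broadcasts in total.

3) If $\mu>0$ and $m=\min\{\mu,\lambda\}$, then
$$\|x(t)-x^*\|+\frac{\|v(t)\|}\lambda\le c\Big(\frac{\|F^0\|}m+\frac{\|v(0)\|}\lambda\Big)\exp\Big(-\frac{mt}{268}\Big).$$

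4) If $\mu=0$ and a NE exists, then $x(t)$ converges to a NE and $v(t)\to0$.

*Proof:* The case $F^0=0$ is immediate, so let $\eta(0)>0$. Replace $t,v,g,G,\mu$ by $\lambda t,v/\lambda,g/\lambda,G/\lambda,\mu/\lambda$. We may then assume that $\lambda=1$ and that Lemma 1 holds with $\theta\le\sqrt N$.

Between events, $(x,v,y)$ obeys linear equations with constant inputs. Also, $\dot\eta\ge-\eta/4$ keeps $\eta$ positive. The solution is thus defined event by event, up to a possible accumulation time, which Step 3 excludes. The functions differentiated below are locally Lipschitz in $t$, and the differential inequalities hold almost everywhere.

Put
$$d=\hat x-z=\dot z,\qquad e=\hat y-y,\qquad \delta=\sqrt{\eta/N},\qquad E=\delta\|\dot y\|_1 .$$
By (8), $\|e_i\|\le\delta$ and $\|e\|^2\le\eta$.

Let $h=g+\frac12\|\cdot\|^2$. The map $\nabla h^*=\mathrm{prox}_g$ acts blockwise and is nonexpansive on each block [19]. Moreover, $\hat x=\nabla h^*(\hat y)$ and $h^*(\hat y)=\langle\hat y,\hat x\rangle-h(\hat x)$. It follows that
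$$\langle\nabla h^*(y)-\hat x,\dot y\rangle\le E,\qquad h^*(y)\le\langle y,\hat x\rangle-h(\hat x)+\frac\eta2 . \tag{10}$$
The quantity $E$ will control both the sampling error and the number of events.

*Step 1: a bound on $E$.* Extend $\hat x$ by $\hat x(s)=z(0)$ for $s<0$. For a signal $\varphi$, define the average over the past
$$\mathcal A[\varphi](t)=\int_{-\infty}^t\exp(s-t)\varphi(s)\,ds .$$
Then $z=\mathcal A[\hat x]$. Set
$$\bar G=\mathcal A[G(\hat x)],\qquad H=G(\hat x)-\bar G,\qquad \omega=z-y-\bar G,$$
$$A=\mathcal A[\|\hat x\|^2]-\|z\|^2,\qquad C=\mathcal A[\langle G(\hat x),\hat x\rangle]-\langle\bar G,z\rangle,\qquad P=\langle H,d\rangle+C .$$

The variance $A$ is nonnegative. The covariance $C$ is half the double average of $\langle G(\hat x(s))-G(\hat x(s')),\hat x(s)-\hat x(s')\rangle$, so $C\ge0$ by monotonicity. For fixed $t$, consider the increments $\Delta x=\hat x(t)-\hat x(s)$ and $\Delta G=G(\hat x(t))-G(\hat x(s))$. The averages over $s$ of $\Delta G$, $\|\Delta x\|^2$ and $\langle\Delta G,\Delta x\rangle$ are $H$, $\|d\|^2+A$ and $P$, respectively. In particular, $P\ge0$.

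Direct differentiation gives
$$\dot y=\omega-e-H,\qquad \dot\omega=d+e-\omega,\qquad \dot A=\|d\|^2-A,\qquad \dot C=P-2C . \tag{11}$$

Let $K>0$. Average (4) over $s$ with $\tau=K\delta(t)$, and use $\theta\delta\le\sqrt\eta$. This gives
$$\delta\|H\|_1\le\frac PK+\sqrt\eta\sqrt{\|d\|^2+A}+K\eta .$$
Also, $\delta\|\omega\|_1\le\sqrt\eta\|\omega\|$ and $\delta\|e\|_1\le\eta$. With $Z=\|d\|^2+A+\|\omega\|^2$, Young's inequality yields
$$E\le\frac{P+Z}K+\Big(\frac{3K}2+1\Big)\eta\qquad\text{for every }K>0. \tag{12}$$

*Step 2: a storage function that dissipates $P+Z$.* Consider the Fenchel gap
$$\Gamma=h(z)+h^*(y)-\langle y,z\rangle\ \ge\ \tfrac12\|z-\nabla h^*(y)\|^2 ,$$
where the inequality follows from the strong convexity of $h$. Since $\dot z=\hat x-z$, convexity gives $\frac d{dt}h(z)\le h(\hat x)-h(z)$. By (10) and (11),
$$
\begin{aligned}
\dot\Gamma&\le h(\hat x)-h(z)-\langle y,d\rangle+\langle\nabla h^*(y)-z,\dot y\rangle\\
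&\le-\Gamma+\tfrac\eta2+\langle d,\omega-e-H\rangle+E\\
&\le-\Gamma-P+C+E+\|d\|^2+\tfrac12\|\omega\|^2+\eta .
\end{aligned}
$$
Equation (11) also gives $\frac d{dt}\|\omega\|^2\le-\|\omega\|^2+2\|d\|^2+2\eta$. Hence the function
$$W=3\Gamma+2C+2A+5\|\omega\|^2$$
satisfies
$$\dot W\le-3\Gamma-P-C-2A-\tfrac72\|\omega\|^2+15\|d\|^2+13\eta+3E .$$
Using (12) with $K=6$, we obtain
$$\dot W\le-\tfrac12W-\tfrac12(P+Z)+16\|d\|^2+43\eta . \tag{13}$$

*Step 3: the events.* Let $c_0=16\cdot3200$. By (8) and (13),
$$\tfrac d{dt}(W-c_0\eta)\le-\tfrac12W+\big(43+\tfrac{c_0}4\big)\eta\le-\tfrac12(W-c_0\eta).$$
At time zero, $\Gamma=C=A=0$ and $\omega=-F^0$, so $W(0)=5\eta(0)$. Therefore $W\le c_0\eta$ at all times.

Next, $\|d\|^2\le2\|\nabla h^*(y)-z\|^2+2\|e\|^2\le4\Gamma+2\eta$. Lemma 1 gives $\|H\|\le\sqrt{NZ}$. Together with (11), these bounds imply
$$W\le c_0\eta,\qquad Z\le c\eta,\qquad \|\dot y\|\le c\sqrt{N\eta}=cN\delta . \tag{14}$$

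Let $t<t'$ be consecutive event times of agent $i$. Then $\delta(t')\le\int_t^{t'}\|\dot y_i\|\,ds$. Since $\dot\eta\ge-\eta/4$, we have $\delta(s)\le\delta(t')\exp((t'-t)/8)$ on $[t,t']$. Consequently $\int_t^{t'}\|\dot y_i\|/\delta\,ds\ge1-(t'-t)/8$, that is,
$$1\le\int_t^{t'}\Big(\frac{\|\dot y_i\|}\delta+\frac18\Big)ds . \tag{15}$$
By (14), $t'-t\ge1/(cN)$. Events cannot accumulate, and 1) follows.

Since $\sum_i\|\dot y_i\|/\delta=NE/\eta$, summing (15) shows that the number of events in $[t_1,t_2]$ is at most
$$N+N\int_{t_1}^{t_2}\Big(\frac E\eta+\frac18\Big)ds .$$
By (13), (14), and (12) with $K=2$,
$$\frac d{dt}\frac W\eta\le\frac{\dot W}\eta+\frac W{4\eta}\le-\frac{P+Z}{2\eta}+c\le-\frac E\eta+c .$$
Thus $\int_{t_1}^{t_2}E/\eta\,ds\le c_0+c(t_2-t_1)$. Adding the initial broadcasts proves 2).

*Step 4: convergence.* Let $x^*$ be any NE. Put
$$\xi^*=-G(x^*)\in\partial g(x^*),\qquad \hat\xi=\hat y-\hat x\in\partial g(\hat x),\qquad \phi=\hat\xi+G(\hat x)\in F(\hat x).$$
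Then $\dot y=-d-\phi$. By Assumption 1,
$$\Pi:=\langle\phi,\hat x-x^*\rangle\ge\langle\hat\xi-\xi^*,\hat x-x^*\rangle\ge\mu\|\hat x-x^*\|^2 . \tag{16}$$

Consider
$$V=h(x^*)+h^*(y)-\langle y,x^*\rangle+\tfrac12\|z-x^*\|^2\ \ge\ \tfrac12\|z-x^*\|^2 .$$
By (10),
$$\dot V\le E+\langle\hat x-x^*,-d-\phi\rangle+\langle z-x^*,d\rangle=E-\Pi-\|d\|^2 .$$
Let $U=V+W/64+800\eta$. Combining this inequality with (8), (13), and (12) with $K=128$ gives
$$\dot U\le-\Pi-\tfrac12\|d\|^2-\tfrac1{128}W-6\eta . \tag{17}$$

We also need an upper bound on $U$. Since $x^*+\xi^*\in\partial h(x^*)$, (10) and (16) give
$$h(x^*)+h^*(y)-\langle y,x^*\rangle\le\langle y-x^*-\xi^*,\hat x-x^*\rangle+\tfrac\eta2\le\tfrac32\|\hat x-x^*\|^2+\Pi+\eta,$$
where we used $y=\hat x+\hat\xi-e$. Hence
$$U\le\tfrac52\|\hat x-x^*\|^2+\Pi+\|d\|^2+\tfrac1{64}W+801\eta . \tag{18}$$

Suppose that $\mu>0$. By (16)–(18), $\dot U\le-\min\{\mu/3,1/134\}U$. Strong monotonicity gives $\|z(0)-x^*\|\le\|F^0\|/\mu$, so (18) gives $U(0)\le c\|F^0\|^2/m^2$. Therefore
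$$\|z(t)-x^*\|\le c\,\frac{\|F^0\|}m\exp(-mt/268).$$
Since $\dot x=v=z-x$ and $m\le1$, statement 3) follows.

Suppose that $\mu=0$. By (17), $z$ is bounded and $\eta$ is integrable. Together with $\dot\eta\ge-\eta/4$, this gives $\eta\to0$. By (14), $W$, $d$ and $\dot y$ tend to zero, and so does $\phi=-d-\dot y$. The graph of $F$ is closed, so every cluster point of $z$ is a NE.

Take such a cluster point as $x^*$. By (18), $U$ tends to zero along a sequence of times. Since $U$ is nonincreasing, $U\to0$. Hence $z\to x^*$, $x\to x^*$ and $v\to0$. ∎

*Remark 2.* A single agent may broadcast much more often than $\lambda$ times per unit time. Only the average over the agents is held at $O(\lambda)$, and this is the source of the saving. The rule uses $N$ and an upper bound on $LN^{-\gamma}$, but it does not use $\mu$. The constants are large and have not been optimized.

*Remark 3.* The trailing average $z$ plays the role of the anchor in the Heavy Anchor dynamics [21]. The function $\Gamma$ resembles the gap functions for best-response dynamics in [22], and the dynamic threshold follows the idea of [5]. The new step is (12), which charges both the sampling error and the event count to the dissipation in (13).

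When the first bound in (5) is the better one, sampling blocks in proportion to their gradient differences, as in [13], [14], gives a block count of the same order in expectation. That method is randomized and needs probabilities computed from all the blocks. The present rule is deterministic and works under either bound in (5).

## IV. Limits of Discrete-Time Communication

Throughout this section, we assume
$$\mu>0,\qquad L\ge4N^\gamma\mu,\qquad 0<\varepsilon\le\Big(\frac\mu{2L}\Big)^2, \tag{19}$$
and write
$$R=\frac L\mu\ln\frac1\varepsilon .$$

### A. A Family of Hard Games

The construction splits a chain of coordinates between two agents, as in [17], and uses independent copies of the chain, as in [18].

Fix $a\ge2\mu$, $\kappa>0$ and an even integer $\ell$, and let $\rho=\sqrt{(a-\mu)/(a+\mu)}$. A *duel* involves two agents, called its leader and follower, and a set of $\ell$ coordinates of $\mathbb R^n$. Let $X,Y\in\mathbb R^\ell$ be the strategies of the leader and follower on these coordinates. The duel adds $a\langle X,Y\rangle$ to the leader's coupling term and $-a\langle X,Y\rangle$ to the follower's. To their private terms it adds, respectively,
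$$
\begin{aligned}
\Phi(X)&=(a+\mu)\kappa\Big(-X_1+\sum_{k\text{ even},\,k<\ell}|X_{k+1}-\rho X_k|\Big)+\frac{a-\mu}2X_\ell^2,\\
\Psi(Y)&=(a+\mu)\kappa\sum_{k\text{ odd}}|Y_{k+1}+\rho Y_k| .
\end{aligned} \tag{20}
$$

Start from the costs $\frac\mu2\|x_i\|^2$ and add $M$ duels on disjoint sets of coordinates, so that $n=M\ell$. The followers are distinct, and no follower is a leader. The map $G$ is linear and skew-symmetric, so Assumption 1 holds.

**Lemma 3.** Consider any admissible rule on such a game.

1) If the follower of a duel has made $b$ broadcasts and $2b+2\le\ell$, then $\|X(t)-X^*\|\ge\kappa\rho^{2b+1}$ in that duel.

2) Suppose that $a\le L/2$, and set
$$\kappa=\frac\mu{(a+\mu)\sqrt M},\qquad b^*=\frac a{8\mu}\ln\frac1\varepsilon,\qquad \ell\ge2b^*+2 .$$
Then $\mathrm{dist}(0,F(0))=\mu$. Whenever $\|x(t)-x^*\|\le\varepsilon$, more than $M/2$ followers have each made more than $b^*$ broadcasts.

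*Proof:* We first verify that the NE is given in each duel by
$$X_k^*=\kappa\rho^{k-1},\qquad Y_k^*=(-1)^{k-1}X_k^*,$$
with all other entries zero. Every absolute value in (20) vanishes at this point.

For even $k<\ell$, the vector $\mu X^*+aY^*$ equals $(a+\mu)X^*_{k+1}(-\rho,1)$ on the coordinates $(k,k+1)$. For odd $k$, the vector $\mu Y^*-aX^*$ equals $-(a+\mu)X^*_{k+1}(\rho,1)$ on $(k,k+1)$. Since $X_{k+1}^*\le\kappa$, both are cancelled by subgradients of the corresponding absolute values. The first and last entries of $\mu X^*+aY^*$ are $(a+\mu)\kappa$ and $-(a-\mu)X_\ell^*$. They are cancelled by the linear and quadratic terms of $\Phi$. Thus $0\in F(x^*)$.

Fix a duel. Let $D_k$ change the signs of its coordinates with index greater than $k$. All coupling terms are invariant under $D_k$. The leader's private term is invariant for odd $k$, the follower's for even $k$, and all other private terms for every $k$. By Definition 1, if an agent's cost and all earlier vectors are fixed by $D_k$, then so are its position and its next broadcast vector.

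We claim that while the follower has made $b$ broadcasts, all vectors broadcast so far vanish on the duel's coordinates beyond $2b+1$. This is true initially. A broadcast by another agent preserves the claim, by invariance under $D_{2b+1}$. A broadcast by the follower vanishes beyond $2b+2$, by invariance under $D_{2b+2}$, and increases $b$ by one. The claim follows by induction. The leader's position is then fixed by $D_{2b+1}$, so $X_{2b+2}(t)=0$. This proves 1).

For 2), the least norm in $F(0)$ is $\sqrt M(a+\mu)\kappa=\mu$. Since $a\ge2\mu$, we have
$$\rho^2\ge\tfrac13,\qquad \rho^2\ge\exp(-4\mu/a),\qquad a+\mu\le\tfrac32a .$$
By (19), $(\mu/a)^2\ge16\varepsilon$. For $b\le b^*$, it follows that $\rho^{4b}\ge\varepsilon$ and
$$\kappa^2\rho^{4b+2}\ge\frac{4\mu^2}{9a^2M}\cdot\frac\varepsilon3>\frac{2\varepsilon^2}M .$$
If at least $M/2$ followers had made at most $b^*$ broadcasts, the squared error would exceed $\varepsilon^2$. ∎

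The proof is unchanged if one broadcast carries any finite list of vectors, such as the full estimate vector used in [1].

### B. Periodic and Other Time-Triggered Communications

**Theorem 2.** Under (19), with $\Lambda$ as in Lemma 2,
$$\frac{NR}{32}\le B_T(\varepsilon)\le c\Lambda NR .$$
The upper bound is attained by a periodic rule. If an admissible time-triggered rule is drawn at random independently of the costs, then on some game in $\mathcal G$ its count is at least $NR/64$ with probability at least $1/2$.

*Proof:* Use one duel with $a=L/2$, leader $1$, follower $j\in\{2,\dots,N\}$, and the parameters in Lemma 3(2). Here $b^*=R/16$. Since $\|G(x)\|_1\le L\|x\|_\infty$, this game belongs to $\mathcal G$. Its dimension does not depend on $j$, so the timetable is the same for every $j$.

Some $j$ owns at most $b^*$ of the first $\lfloor(N-1)b^*\rfloor$ slots. By Lemma 3, the count on that game is at least $(N-1)b^*\ge NR/32$.

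For a random timetable, some $j$ owns at most $b^*/2$ of the first $\lfloor(N-1)b^*/2\rfloor$ slots in expectation. By Markov's inequality, it owns at most $b^*$ of them with probability at least $1/2$. Lemma 3 then gives the stated bound.

For the upper bound, use Tseng's iteration [23] with $\tau=1/(2\Lambda L)$, starting from $w=0$:
$$w'=\mathrm{prox}_{\tau g}(w-\tau G(w)),\qquad w^+=w'-\tau(G(w')-G(w)).$$
In each period, agent $i$ broadcasts $w_i$ and $w_i'$, and then steers (1) to rest at $w_i^+$ by the minimum-energy input. This rule is admissible. Since $(w-w^+)/\tau\in F(w')$,
$$
\begin{aligned}
\|w^+-x^*\|^2&\le\|w-x^*\|^2-\|w-w'\|^2+\|w^+-w'\|^2-2\tau\mu\|w'-x^*\|^2\\
&\le\|w-x^*\|^2-\tfrac34\|w-w'\|^2-\tfrac\mu{\Lambda L}\|w'-x^*\|^2\\
&\le\Big(1-\frac\mu{2\Lambda L}\Big)\|w-x^*\|^2 .
\end{aligned}
$$
As $\|x^*\|\le1$, it suffices to run $\lceil4\Lambda R\rceil$ periods of $2N$ broadcasts each. ∎

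### C. Event-Triggered Communications

**Theorem 3.** Under (19),
$$\frac{N^{1-\gamma}R}{96}\le B_E(\varepsilon)\le cN^{1-\gamma}R .$$
The upper bound is attained by (6)–(9) with $\lambda=LN^{-\gamma}$.

*Proof:* The rule (6)–(9) is admissible, because gradients, proximal maps and least-norm selections commute with sign changes. On $\mathcal G$ we have $v(0)=0$, $\|F^0\|\le\mu$ and $m=\mu$. By Theorem 1, the error is at most $\varepsilon$ for all $t\ge T=(c/\mu)\ln(1/\varepsilon)$. The number of broadcasts up to time $T$ is at most $cN(1+\lambda T)\le cN^{1-\gamma}R$.

For the lower bound, take $a=LN^{-\gamma}/2\ge2\mu$ and the parameters in Lemma 3(2). There are two cases.

If $\gamma=1/q-1/p$, use $M=\lfloor N/2\rfloor$ duels between disjoint pairs of agents. Then
$$\|G(x)\|_q\le a\|x\|_q\le aN^\gamma\|x\|_p\le L\|x\|_p .$$

Otherwise, (3) gives $q<2<p$ and $\gamma=\max\{1/2-1/p,\,1/q-1/2\}$. Use $M=N-1$ duels with the common leader $1$. Their coordinate sets are disjoint, so
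$$\|G_1(x)\|\le a\|x\|,\qquad \sum_{j\ge2}\|G_j(x)\|^2\le a^2\|x_1\|^2 .$$
Consequently,
$$\|G(x)\|_q\le aN^{1/2-1/p}\|x\|_p+aN^{1/q-1/2}\|x_1\|\le L\|x\|_p .$$

In both cases the game belongs to $\mathcal G$ and $M\ge N/3$. By Lemma 3, every admissible rule has count at least
$$\frac M2\,b^*\ge\frac N6\cdot\frac{N^{-\gamma}R}{16}=\frac{N^{1-\gamma}R}{96}.\qquad∎$$

**Corollary 1.** Let (19) hold. If $q<p$ or $p=q=2$, then
$$\frac{B_T(\varepsilon)}{B_E(\varepsilon)}=\Theta(N^\gamma),$$
with constants depending only on $p$ and $q$. If $p=q\ne2$, the ratio lies between $1$ and $c\ln N$.

*Proof:* In the first case, $\Lambda$ is bounded independently of $N$. In the second, $\gamma=0$ and $\Lambda\le6(1+\log_2N)$. Apply Theorems 2 and 3, and note that $B_E\le B_T$ by Definition 1. ∎

*Remark 4.* Strong monotonicity and a Euclidean Lipschitz constant are the usual hypotheses in NE seeking. In the model of Definitions 1 and 2, they cannot support more than a constant worst-case saving over a well-designed periodic rule. Within the family (2), a saving that grows as a power of $N$ occurs exactly when $q<p$.

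## V. Examples

We first interpret Assumption 2. Let $G$ be monotone and locally Lipschitz. Define the weighted degree of agent $i$ at the profile $x$ by
$$\deg_i(x)=\sum_{j=1}^N\Big\|\frac{\partial G_i}{\partial x_j}(x)\Big\| ,$$
using the spectral norm. Suppose that $\frac1N\sum_i\deg_i(x)^2\le\lambda^2$ almost everywhere. Then (2) holds with $(p,q)=(\infty,2)$ and $L=\sqrt N\lambda$, so Theorem 1 applies with gain $\lambda$. The average broadcast frequency is therefore governed by the root-mean-square degree.

For instance, suppose that at each profile only a cluster of $k$ agents interacts, with strengths at most one. Then $\lambda=\sqrt{k^3/N}$ suffices, although the Euclidean Lipschitz constant can be $k$. The members of the cluster may change with the profile.

The proof of Theorem 2 hides the interacting pair from the designer of the timetable. The next example shows that knowledge of the whole coupling does not remove the separation.

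**Proposition 1.** Let $L\ge16\mu>0$, and let $\varepsilon$ be sufficiently small in terms of $N$ and $L/\mu$. There are a dimension $n$ and fixed coupling terms $f_1,\dots,f_N$ with the following properties. The map $G$ is monotone and satisfies (2) for all $q\le p$. Every admissible time-triggered rule has count at least $NR/128$ on some game in $\mathcal G$ with these coupling terms.

*Proof:* Put $a=L/4$, $\nu=\min\{\mu,L/(4N)\}$ and $\mu'=\mu+\nu\le a/2$. Give each agent the coordinates $0,1,\dots,\ell$, where $\ell\ge R/32+2$ is even. For $j\ge2$, let $Q_j(x)=\sum_{k=1}^\ell x_{1,k}x_{j,k}$. Let $o_j$ be the profile whose only nonzero entry is $x_{1,0}=j/(4N)$.

Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on some interval $[0,r_0]$, vanishes beyond $1/(12N)$, and satisfies
$$|r\chi'(r)|\le\frac\nu{3a},\qquad |r^2\chi''(r)|\le\frac\nu{3a}.$$
A sufficiently slowly varying cutoff in $\ln r$ has these properties, with $r_0>0$ depending only on $N$ and $L/\mu$. The functions $\psi_j(x)=\chi(\|x-o_j\|)Q_j(x)$ have disjoint supports. Define
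$$f_1=\frac\nu2\|x_1\|^2+a\sum_{j\ge2}\psi_j,\qquad f_j=\frac\nu2\|x_j\|^2-a\psi_j\quad(j\ge2).$$

With $r=\|x-o_j\|$, we have $|Q_j|\le r^2/2$ and $\|\nabla Q_j\|\le r$. Hence $\nabla^2\psi_j$ differs from $\chi(r)\nabla^2Q_j$ by at most $\nu/a$ in spectral norm. The Jacobian of $G$ is thus the sum of $\nu I$, a skew coupling of one pair with strength at most $a$, and a remainder of norm at most $\nu$. It follows that $G$ is monotone. Its Lipschitz constant from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ is at most $2a+2\nu N\le L$.

Given $j$, start from $g_i=\frac\mu2\|x_i\|^2$. Add the terms (20) for leader $1$ and follower $j$, with $\mu'$ in place of $\mu$ in (20) and in $\rho$. Add also $-\mu'jx_{1,0}/(4N)$ to $g_1$. Choose $\kappa>0$, depending only on $N$ and $L/\mu$, such that
$$(a+\mu')\kappa\le\frac\mu2,\qquad \frac{2\kappa^2}{1-\rho^2}<r_0^2 .$$
The first inequality gives $\mathrm{dist}(0,F(0))\le\mu$. By the second, the sum of $o_j$ and the duel's equilibrium lies in the region where $\chi=1$, so it is the NE.

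All coupling terms are invariant under sign changes that fix coordinate $0$. The proof of Lemma 3(1) therefore applies. Since $\rho^2\ge\exp(-32\mu/L)$, the error is at least $\kappa\rho\sqrt\varepsilon$ while agent $j$ has made at most $R/64$ broadcasts. This exceeds $\varepsilon$ when $\varepsilon<\kappa^2\rho^2$. Choosing $j$ as in Theorem 2 gives a count of at least $(N-1)R/64\ge NR/128$. ∎

If also $L\ge4\sqrt N\mu$, the rule (6)–(9) solves all these games with $O(\sqrt NR)$ broadcasts.

## VI. Conclusions

A dynamic event-triggered rule has been designed for double-integrator agents with nonsmooth private costs and a monotone Lipschitz coupling. For strongly monotone games with $q\le p$, under (19) and in unrestricted dimension, its worst-case broadcast count is optimal up to an absolute constant among admissible rules. Its saving over the best timetable is $\Theta(N^\gamma)$ for $q<p$ and a constant in the Euclidean case.

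Three questions are not settled here. The first is the range $p<q$, which includes player-wise Lipschitz conditions. The second is the optimal count in a fixed small dimension. The third is the optimal number of link transmissions on a sparse graph, with or without delays.

## References

[1] X. Cai, F. Xiao, B. Wei, and F. Fang, "Distributed continuous-time strategy-updating rules for noncooperative games with discrete-time communication," arXiv:2110.09078, 2021.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[3] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, no. 3, 2019.

[4] A. R. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020.

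[5] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

[6] X. Chen, W. Huo, Y. Wu, S. Dey, and L. Shi, "An efficient distributed Nash equilibrium seeking with compressed and event-triggered communication," arXiv:2311.13994, 2023.

[7] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[8] B. Balani, T. Yoon, and N. Loizou, "Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing," arXiv:2611.08686, 2026.

[9] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[10] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decision and Control*, 2002.

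[11] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," arXiv:2303.11097, 2023.

[12] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.

[13] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," in *Proc. NeurIPS*, 2019.

[14] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," in *Proc. COLT*, 2022.

[15] J. Diakonikolas, "A block coordinate and variance-reduced method for generalized variational inequalities of Minty type," arXiv:2411.00979, 2024.

[16] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604, 2026.

[17] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

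[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[20] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Math. J.*, vol. 16, 1969.

[21] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[22] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

[23] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, no. 2, 2000.
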